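# The Offline k-Constrained Bipartite Matching Problem: Lower Bounds on the Reconfiguration Budget and Nearly Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Time-slotted networks reassign their resources in every phase, and each reassignment has to be signaled. Berger, Gross and Harks model this by a sequence of weighted perfect matching problems on $K_{n,n}$ in which at most $k$ edges may change per phase. For a single phase, they show that one additional change lets an efficient algorithm come within the largest edge weight of the optimum. We study how many changes are needed for several phases, when all weights are known in advance. Assuming P ≠ NP, we prove two lower bounds, both valid for weights in $\{0,1\}$. First, for all fixed $K\ge k\ge2$, a polynomial time algorithm that may make $K$ changes per phase loses an $\Omega(k/K)$ fraction of the $k$-constrained optimum in the worst case. Second, for a fixed number $T\ge2$ of phases and $k$ part of the input, an approximation scheme with $Ck$ changes per phase exists if and only if $C\ge 2T-1$. We also give a deterministic algorithm whose loss is $O((k/K)\log(2n/K))$ for $K\le n$. Thus the first bound is tight up to this logarithm. It is tight up to a constant factor if $K=\Theta(n)$, and, by a second algorithm, if only two phases carry weight.

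## I. INTRODUCTION

Assigning resources to demands is a maximum weight bipartite matching problem, and a single instance is easy to solve. A system that runs in time slots, however, solves one instance per slot and pays for every assignment that it alters. Berger, Gross and Harks [1], [2] therefore introduced the $k$-constrained bipartite matching problem, in which each perfect matching may differ from its predecessor in at most $k$ edges.

For one phase, this constraint does little computational harm. With $k+1$ changes, the Lagrangian algorithm of [1] misses the optimum by at most the largest edge weight. For $T$ phases with known weights, called the offline problem, the guarantees of [1] are much weaker, namely $\lfloor k/2\rfloor/n$ and $\Omega(1/T)$.

In this paper we ask how far the near-optimality result can be carried over to several phases. We give the algorithm a budget of $K\ge k$ changes per phase and compare it with the best schedule for budget $k$. We find that, unless P = NP, no constant factor of extra budget yields an approximation scheme when $T$ is unrestricted.

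### A. Illustrating Example

In the OFDMA down-link considered in [1], one control symbol announces 32 reassignments of channels to terminals. Suppose that a very good schedule exists which uses one control symbol per frame. A base station that cannot compute this schedule may reserve $C$ symbols instead. We ask how close it can then come to the weight of the good schedule.

The following informal picture explains why the loss should be of order $1/C$. Take $\ell\ge3$ terminals and $\ell$ channels whose usable links have weight one and form a single cycle. There are two assignments of full weight, and they have no edge in common. A scheduler that holds one of them and needs an edge of the other has two options. It can switch the entire cycle with $\ell$ changes, or it can make two changes and leave one terminal unserved.

Now suppose that there are many such cycles and that choosing their states correctly is NP-hard. If $\ell$ is a large multiple of $C$, the extra budget corrects only a few wrong choices. Each remaining one costs a $1/\ell$ fraction of the weight of its cycle.

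### B. Contributions and Organization of the Paper

In Section II, we prove that there is an absolute constant $c>0$ such that, for all fixed $K\ge k\ge 2$, it is NP-hard to reach a fraction $1-ck/K$ of the $k$-constrained optimum with budget $K$ (Theorem 1).

In Section III, we fix $T\ge2$ and let $k$ be part of the input. Optimizing every phase on its own gives an approximation scheme that uses $(2t-1)k$ changes in phase $t$. We show that, unless P = NP, the factor $2t-1$ cannot be lowered for any $t\ge2$, even if all other phases are unconstrained (Theorems 2 and 3). In particular, two phases already require three times the budget.

In Section IV, we show that Theorem 1 is nearly tight. For $2\le k\le K$ and $4\le K\le n$, an algorithm with one maximum weight matching computation per phase has loss at most $21(k/K)\ln(39n/K)$ (Theorem 4). Hence $O(\varepsilon^{-1}k\log n)$ changes per phase suffice for loss $\varepsilon$, whatever $T$ is, while $\Omega(\varepsilon^{-1}k)$ are necessary unless P = NP. If only $r$ phases carry weight, a second algorithm has loss at most $6rk/K$ (Theorem 5).

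Section V discusses related work, and Section VI concludes.

## II. A LOWER BOUND FOR THE OFFLINE k-CONSTRAINED MATCHING PROBLEM

Let $G_n=K_{n,n}$ have sides $U=\{u_1,\dots,u_n\}$ and $V=\{v_1,\dots,v_n\}$. For perfect matchings $M,M'$, let $d(M,M')=|M\setminus M'|$. This is a metric.

An instance consists of an integer $k\ge2$, the initial matching $M^0=\{u_iv_i:1\le i\le n\}$, and non-negative rational edge weights $w^1,\dots,w^T$. A *schedule* is a sequence $(M^1,\dots,M^T)$ of perfect matchings, and its weight is $\sum_t w^t(M^t)$. It is *$K$-feasible* if $d(M^{t-1},M^t)\le K$ for all $t$. The largest weight of a $K$-feasible schedule is $\mathrm{OPT}_K$.

An *$(\alpha,K)$-approximation* is a polynomial time algorithm that returns a $K$-feasible schedule of weight at least $\alpha\,\mathrm{OPT}_k$. We call $1-\alpha$ its *loss*. Phase $t$ is *weighted* if $w^t\ne0$.

In Sections II and III we view a perfect matching as a permutation of the *nodes* $1,\dots,n$, where the edge $u_iv_j$ is the arc $(i,j)$. Then $M^0$ consists of loops, and $d$ counts the nodes on which two permutations disagree.

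We need two simple facts, which are variants of arguments in [1].

**Lemma 1.** *Let $M$ be a perfect matching.*

*(i) Every matching $N$ with $|N\setminus M|\le b$ extends to a perfect matching $M'$ with $d(M,M')\le2b$.*

*(ii) Every perfect matching $M'$ with $d(M,M')\le\tau(k-1)$ can be reached from $M$ in $\tau$ steps of at most $k$ changes.*

*Proof:* For (i), insert $N\setminus M$, delete the at most $2b$ adjacent edges of $M$, and pair up the uncovered vertices.

For (ii), one step suffices if $d(M,M')\le k$. Otherwise list $M'\setminus M$ cycle by cycle, following each alternating cycle of $M\triangle M'$ in order, and insert the first $k-1$ edges. At most one cycle is switched only partly, and one further edge restores a perfect matching. This makes at most $k$ changes and lowers the distance to $M'$ by at least $k-1$. Repeat. ∎

### A. The Construction

A Label Cover instance consists of a bipartite graph $(X\cup Y,F)$ and a map $\pi_f:[q]\to[q]$ for each $f\in F$. A labeling $(a_x)_{x\in X}$, $(b_y)_{y\in Y}$ satisfies the edge $f=xy$ if $\pi_f(a_x)=b_y$. The *value* of the instance is the largest fraction of edges that one labeling satisfies. We use the following consequence of the PCP theorem [3] and parallel repetition [4], in the bounded degree form of [5].

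**Fact.** *For every $\delta>0$ there is an integer $q$ such that it is NP-hard to distinguish value $1$ from value at most $\delta$, for instances with label set $[q]$ and all degrees between $1$ and $q$.*

Take such an instance and let $m=|F|$. Let $\ell\ge2$ and $s$ be integers, with $s=0$ or $s\ge2$. We create the following nodes:

- a *hub* for each vertex of $X\cup Y$;
- a *track* $P(f,a)$ for each $f\in F$ and $a\in[q]$, which is a directed path on $\ell$ nodes;
- $s$ *padding nodes*.

There are at most $2m$ hubs, so the number of nodes satisfies
$$q\ell m\le n\le(q+1)\ell m+s.\tag{1}$$

We define two digraphs $D_1$ and $D_2$ on these nodes. Both contain all arcs of all tracks. In what follows, an arc into a track enters its first node, and an arc out of a track leaves its last node.

The digraph $D_1$ has a loop at every node except the hubs in $X$. For each $x\in X$ with incident edges $f_1,\dots,f_j$, and each label $a$, it contains the arcs
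$$x\to P(f_1,a)\to P(f_2,a)\to\dots\to P(f_j,a)\to x.$$

The digraph $D_2$ has a loop at every node except the hubs in $Y$ and the padding nodes. The padding nodes form one directed cycle. For each $y\in Y$ with incident edges $f_1,\dots,f_j$, it contains the arcs $y\to P(f_1,a)$ and $P(f_j,a)\to y$ for all $a$. It also contains
$$P(f_i,a)\to P(f_{i+1},a')\quad\text{whenever }\pi_{f_i}(a)=\pi_{f_{i+1}}(a').$$

Selecting a label and propagating it along alternating paths follows the Grid Tiling reduction of Fischer et al. [6]. Here we need a version that tolerates errors and controls all distances.

Given permutations $\sigma_1,\sigma_2$, call a node $v$ a *fault* of $\sigma_i$ if $(v,\sigma_i(v))\notin D_i$.

**Lemma 2.** *(i) If the value is $1$, there are $\sigma_1,\sigma_2$ without faults such that $d(M^0,\sigma_1)\le(\ell+1)m$ and $d(\sigma_1,\sigma_2)\le3m+s$.*

*(ii) If the value is at most $\delta$, and $\sigma_1,\sigma_2$ have $g$ faults in total, then*
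$$d(\sigma_1,\sigma_2)\ge2\ell(1-\delta)m+s-2\ell qg.$$

*Proof:* (i) Fix a labeling that satisfies all edges, and select the track $P(f,a_x)$ for every $f=xy$. Let $\sigma_1$ route the cycle of each hub $x$ through its selected tracks and fix all other nodes.

At each $y$, the labels of the selected tracks all project to $b_y$. Hence $\sigma_2$ can route the cycle of $y$ through these tracks. Let it also use the padding cycle and fix all other nodes.

Then $\sigma_1$ moves $\ell m+|X|\le(\ell+1)m$ nodes. The two permutations disagree only at hubs, at padding nodes, and at the last nodes of the $m$ selected tracks.

(ii) The *block* of a hub consists of the hub and all tracks of its incident edges. Call $x\in X$ *clean* if its block contains no fault of $\sigma_1$. Call $y\in Y$ clean if its block contains no fault of $\sigma_2$.

Let $x$ be clean. No arc of $D_1$ leaves its block, so $\sigma_1$ permutes the block. Within the block, every cycle of $D_1$ that avoids $x$ is a loop, and $x$ has no loop. Thus there is a label $a_x$ such that, for each edge $f$ at $x$, the permutation $\sigma_1$ moves all nodes of $P(f,a_x)$ and fixes all nodes of the other tracks of $f$.

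Let $y$ be clean. By the same argument, $\sigma_2$ moves exactly one track $P(f,a_f)$ for each edge $f$ at $y$. The labels $\pi_f(a_f)$ have a common value $b_y$.

Label the remaining vertices arbitrarily. Let $g_2$ of the faults be at padding nodes, and put $g_1=g-g_2$. Each fault spoils at most one block, so at most $qg_1$ edges have an endpoint that is not clean. Hence at least $(1-\delta)m-qg_1$ edges $f=xy$ are unsatisfied and have two clean endpoints.

For such an edge we have $a_x\ne a_f$. So $\sigma_1$ and $\sigma_2$ disagree on all $2\ell$ nodes of $P(f,a_x)$ and $P(f,a_f)$. They also disagree on at least $s-g_2$ padding nodes. Adding these counts gives the claim. ∎

### B. The Loss for an Arbitrary Budget

**Theorem 1.** *There are absolute constants $c,c'>0$ such that the following holds unless P = NP.*

*(i) For any fixed integers $K\ge k\ge2$, there is no $(1-ck/K,\,K)$-approximation.*

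*(ii) For any fixed integer $C\ge1$, there is no $(1-c/C,\,Ck)$-approximation for instances with $Ck\le n\le c'Ck$, where $k$ is part of the input.*

*Both statements hold for weights in $\{0,1\}$ and two weighted phases.*

*Proof:* Apply the Fact with $\delta=1/2$, which fixes $q$. Let the given Label Cover instance have $m_0$ edges. Take $\lceil k/m_0\rceil$ disjoint copies of it. This preserves the value and ensures $m\ge k$. Put
$$s=0,\qquad \ell=\lceil14K/k\rceil,\qquad t_1=\Big\lceil\frac{(\ell+1)m}{k-1}\Big\rceil,\qquad \tau=\Big\lceil\frac{3m}{k-1}\Big\rceil,\qquad T=t_1+\tau.$$
Note that $\ell\le15K/k$ and $\tau\le 6m/k+1\le7m/k$.

Let $w^{t_1}$ and $w^T$ be the indicator functions of $D_1$ and $D_2$, respectively, and let all other weights be zero. A schedule then has weight $2n-g$, where $g$ is the total number of faults of $\sigma_1=M^{t_1}$ and $\sigma_2=M^T$.

If the value is $1$, Lemmas 1(ii) and 2(i) give $\mathrm{OPT}_k=2n$.

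If the value is at most $1/2$, every $K$-feasible schedule satisfies
$$\ell m-2\ell qg\le d(\sigma_1,\sigma_2)\le\tau K\le\ell m/2.$$
Thus $g\ge m/(4q)$, and (1) yields
$$\frac g{2n}\ge\frac1{8q(q+1)\ell}\ge\frac{k}{120\,q(q+1)K}.$$
With $c=1/(121\,q(q+1))$, a $(1-ck/K,K)$-approximation would distinguish the two cases. This proves (i).

For (ii), assume $m_0\ge2$ and use the same reduction with $k=m_0$ and $K=Ck$. Then $m=k$, and (1) gives $K\le n\le15(q+1)K$. ∎

Taking $K=k$ shows that the offline problem has no approximation scheme for any fixed $k\ge2$, unless P = NP. The gap does not shrink as $k$ grows.

## III. THE THRESHOLD FOR A FIXED NUMBER OF PHASES

The instances of Theorem 1 have at least $14K/k$ phases. We now determine exactly how large a budget factor is needed when the number of phases is fixed. Throughout this section, $k$ is part of the input.

**Theorem 2.** *Fix integers $2\le t\le T$ and a real number $0\le C<2t-1$. There is an $\varepsilon>0$ for which the following task is NP-hard: given a $T$-phase instance with weights in $\{0,1\}$, find a schedule of weight at least $(1-\varepsilon)\mathrm{OPT}_k$ with $d(M^{t-1},M^t)\le Ck$. This holds even though the schedule may change arbitrarily in all other phases.*

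*Proof:* Let $\gamma=2t-1-C$, and fix an integer $r\ge\max\{4,(4t+3)/\gamma\}$. Apply the Fact with $\delta=1/r$. Use the construction with
$$\ell=(t-1)r-1,\qquad k=rm+1,\qquad s=k-3m.$$
Then $2\le s\le\ell m$, so $n\le(q+2)\ell m$. Let $w^{t-1}$ and $w^t$ be the indicator functions of $D_1$ and $D_2$, and let all other weights be zero.

Suppose that the value is $1$. Since $(\ell+1)m=(t-1)(k-1)$, the permutation $\sigma_1$ of Lemma 2(i) can be reached by phase $t-1$. Moreover, $d(\sigma_1,\sigma_2)\le3m+s=k$. Hence $\mathrm{OPT}_k=2n$.

Suppose that the value is at most $1/r$. Consider a schedule of weight $2n-g$ with $d(M^{t-1},M^t)\le Ck$. We have $2\ell(1-1/r)\ge2(t-1)r-2t$ and $s\ge(r-3)m$. Lemma 2(ii) therefore gives
$$\big((2t-1)r-2t-3\big)m-2\ell qg\;\le\;Ck\;\le\;(Cr+2t-1)m.$$
It follows that $2\ell qg\ge(\gamma r-4t-2)m\ge m$, and so
$$\frac g{2n}\ge\frac1{4q(q+2)\ell^2}.$$
The right-hand side depends only on $t$ and $C$. Any smaller positive $\varepsilon$ proves the theorem. ∎

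For the converse we need an approximation scheme for one phase. We derive it from Theorem 2 of [1], which states the following. Given edge costs in $\{0,1\}$ on $G_n$ and a feasible cost bound $b$, one can find in polynomial time a perfect matching of cost at most $b+1$. Its weight is at least the optimum for bound $b$ minus the largest edge weight. The additive error is removed by the usual guessing of heavy edges, as in [7].

**Lemma 3.** *For every fixed $\varepsilon>0$, the problem $\max\{w(M):d(M^0,M)\le b\}$ can be approximated within $1-\varepsilon$ in polynomial time.*

*Proof:* Let $j=\lceil3/\varepsilon\rceil$. If $b<j$ or $n\le j$, enumerate all feasible solutions.

Otherwise, guess the $j$ heaviest edges of an optimal solution $O$. The lightest of them has weight $\mu\le w(O)/j$. Remove their endpoints and cap all remaining weights at $\mu$. Give cost one to the edges outside $M^0$ and cost zero to the others. Apply the cited theorem with the cost bound that remains after paying for the guessed edges. Together with these edges, we obtain $M$ with $d(M^0,M)\le b+1$ and $w(M)\ge(1-1/j)w(O)$.

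If $M$ moves $b+1$ nodes, the two arcs at one of them, say $(i',i)$ and $(i,i'')$, weigh at most $2w(M)/(b+1)$ in total. Replace them by $(i',i'')$ and $(i,i)$. The result is feasible and has weight at least $(1-2/j)(1-1/j)w(O)\ge(1-\varepsilon)w(O)$. ∎

As in the first step of Algorithm 2 of [1], we now treat every phase separately.

**Theorem 3.** *For every fixed $\varepsilon>0$, one can find in polynomial time a schedule of weight at least $(1-\varepsilon)\mathrm{OPT}_k$ with $d(M^{t-1},M^t)\le(2t-1)k$ for all $t$.*

*Proof:* Obtain $M^t$ from Lemma 3 with $w=w^t$ and $b=tk$. The $t$-th matching of an optimal $k$-feasible schedule is feasible for this problem, which gives the bound on the weight. The triangle inequality through $M^0$ gives $d(M^{t-1},M^t)\le(t-1)k+tk$. ∎

**Corollary 1.** *Assume P ≠ NP, and fix $T\ge2$ and $C\ge1$. The $T$-phase problem has a $(1-\varepsilon,Ck)$-approximation for every $\varepsilon>0$ if and only if $C\ge2T-1$.*

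## IV. APPROXIMATION ALGORITHMS WITH AN ENLARGED BUDGET

We now show how close one can come to the bound of Theorem 1. The idea is to go backwards in time and represent the value of the future by a constant plus a linear function of the current matching. In each phase we move part of the linear function into the constant. We move so little that $K$ changes can recover nearly all of it from any matching. We move enough that $k$ changes gain little in the function that remains.

### A. An Arbitrary Number of Phases

Let $W=U\cup V$, and write $z^+=\max\{z,0\}$, taken componentwise for vectors. For edge weights $L\ge0$ and a vector $a\ge0$ on $W$, define
$$(L\ominus a)(uv)=(L(uv)-a_u-a_v)^+.$$
Note that $(L\ominus a)\ominus b=L\ominus(a+b)$. For $R\subseteq W$ we write $a(R)=\sum_{v\in R}a_v$.

A *potential* of $L$ is a vector $p\ge0$ on $W$ such that $L(uv)\le p_u+p_v$ for all edges, with equality on some perfect matching $N^*$. The Hungarian method finds $p$ and $N^*$ in $O(n^3)$ operations. Directly from the definition, for every $h\ge0$,
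$$\min\{p,h\}\ \text{ is a potential of }\ L\ominus(p-h)^+,\tag{2}$$
with the same matching $N^*$.

---

**Algorithm 1** An algorithm for the offline problem with budget $K$.

**Require:** Weights $w^1,\dots,w^T$ on $G_n$, the matching $M^0$, and an integer $4\le K\le n$.

**Ensure:** A $K$-feasible schedule.

1. Set $B=\lfloor K/4\rfloor$ and $\hat L^{T+1}=0$.
2. For $t=T,\dots,1$, do Steps 3–6.
3. Set $L^t=w^t+\hat L^{t+1}$ and compute a potential $p$ of $L^t$.
4. Let $h_t$ be the $B$-th largest entry of $p$. Set $a=(p-h_t)^+$ and $\bar p=\min\{p,h_t\}$.
5. If $h_t=0$, set $b=0$. Otherwise choose $\theta<h_t$ from $\{0\}\cup\{\bar p_v:v\in W\}$ so as to maximize the mean of $\bar p_v-\theta$ over $S=\{v:\bar p_v>\theta\}$, and set $b=(B/|S|)(\bar p-\theta)^+$.
6. Set $\hat L^t=L^t\ominus(a+b)$ and $A_t=a(W)+b(W)$.
7. For $t=1,\dots,T$, obtain $M^t$ from $M^{t-1}$ by Lemma 6(iii).
8. Return $(M^1,\dots,M^T)$.

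---

The first lemma shows how to recover the part of a potential that lies above a threshold.

**Lemma 4.** *Let $p$ be a potential of $L$ and let $\theta\ge0$. Put $z=(p-\theta)^+$ and $S=\{v:p_v>\theta\}$. Given any matching $Z$, one can efficiently find:*

*(i) a matching $N$ with $|N\setminus Z|\le|S|$ and $L(N)\ge(L\ominus z)(Z)+z(W)$;*

*(ii) for any $\eta\in[0,1]$, a matching $N$ with $|N\setminus Z|\le\eta|S|$ and*
$$L(N)\ge(L\ominus\eta z)(Z)+\eta z(W)-2\max_v p_v.$$

*Proof:* In case (i), put $\eta=1$. Let $Z'$ consist of the edges of $Z$ on which $L\ominus\eta z$ is positive. Let $R$ be the set of vertices not covered by $Z'$. Then
$$(L\ominus\eta z)(Z)+\eta z(W)=L(Z')+\eta z(R).\tag{3}$$

Since $N^*$ is perfect, the ends of the paths in $Z'\triangle N^*$ are exactly the vertices of $R$. After renumbering, such a path is $Q=u_1v_1u_2v_2\dots u_rv_r$, where the edges $u_iv_i$ lie in $N^*$ and the edges $v_iu_{i+1}$ lie in $Z'$. We modify $Z'$ along $Q$ so as to gain at least $g_Q=z_{u_1}+z_{v_r}$.

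Let $i\in\{0,\dots,r\}$ be largest with $u_1,\dots,u_i\in S$. Let $j\in\{1,\dots,r+1\}$ be smallest with $v_j,\dots,v_r\in S$.

If $j\le i+1$, switch all of $Q$. Each inserted edge has weight equal to the sum of the potentials of its ends, and each deleted edge has weight at most this sum. The gain is therefore at least $p_{u_1}+p_{v_r}\ge g_Q$.

If $j\ge i+2$, insert $u_1v_1,\dots,u_iv_i$ and $u_jv_j,\dots,u_rv_r$, and delete the adjacent edges of $Z'$. The gain is at least
$$(p_{u_1}-p_{u_{i+1}})+(p_{v_r}-p_{v_{j-1}}).$$
If $i=0$, the first term equals $0=z_{u_1}$. If $i>0$, it is at least $p_{u_1}-\theta=z_{u_1}$, because $u_{i+1}\notin S$. In the same way, the second term is at least $z_{v_r}$.

In both cases, every inserted edge lies in $N^*$ and meets $S$. If $s_Q$ is the number of edges inserted on $Q$, we thus have $\sum_Qs_Q\le|S|$ and $\sum_Qg_Q=z(R)$. Modifying all paths and using (3) proves (i).

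For (ii), ignore the paths with $s_Q=0$, which have $g_Q=0$. Sort the others by non-increasing $g_Q/s_Q$, and modify the longest prefix with $\sum s_Q\le\eta|S|$. If this includes all paths, we gain at least $z(R)$. Otherwise, the prefix together with the next path has $\sum g_Q\ge\eta z(R)$. The next path contributes at most $2\max_vp_v$ to this sum, and (3) gives the claim. ∎

The second lemma shows that Step 5 finds a good threshold. Put $\Lambda=1+\ln(2n/B)$.

**Lemma 5.** *If $h=h_t>0$, the mean attained in Step 5 is at least $h/\Lambda$.*

*Proof:* Let $\mu=h/\Lambda$, and define
$$f(\theta)=\sum_v(\bar p_v-\theta)^+,\qquad \nu(\theta)=|\{v:\bar p_v>\theta\}|.$$
On $[0,h)$, the function $f$ is positive, continuous and piecewise linear with slope $-\nu$.

Suppose that $f<\mu\nu$ on all of $[0,h)$. Then $f(0)<2n\mu$, and $(\ln f)'<-1/\mu$ outside the breakpoints. Hence
$$f(h-\mu)<2n\mu\,e^{-(h-\mu)/\mu}=2n\mu\,e^{1-\Lambda}=B\mu.$$
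But at least $B$ entries of $\bar p$ equal $h$, so $f(h-\mu)\ge B\mu$. This is a contradiction.

Thus $f(\theta)/\nu(\theta)\ge\mu$ for some $\theta\in[0,h)$. Rounding $\theta$ down to an element of $\{0\}\cup\{\bar p_v:v\in W\}$ preserves $\nu$ and does not decrease $f$. ∎

**Lemma 6.** *The following holds for every phase $t$.*

*(i) $0\le\hat L^t\le2h_t$ on every edge, and $h_t\le\Lambda A_t/B$.*

*(ii) $L^t(M)\le\hat L^t(M)+A_t$ for every matching $M$.*

*(iii) For every perfect matching $Z$, one can efficiently find a perfect matching $M$ with $d(Z,M)\le K$ and*
$$L^t(M)\ge\hat L^t(Z)+A_t-2h_t.$$

*Proof:* Let $L'=L^t\ominus a$. By (2), $\bar p$ is a potential of $L'$, so $\hat L^t\le L'\le2h_t$. If $h_t>0$, Lemma 5 gives $A_t\ge b(W)\ge Bh_t/\Lambda$. This proves (i).

Part (ii) follows by summing $L^t(uv)\le\hat L^t(uv)+(a+b)_u+(a+b)_v$ over $M$.

For (iii), suppose first that $h_t>0$. Then $|S|\ge B$ in Step 5, so we may apply Lemma 4(ii) to $L'$, $\bar p$ and $\theta$ with $\eta=B/|S|$. We obtain a matching $Z_1$ with $|Z_1\setminus Z|\le B$ and
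$$L'(Z_1)\ge\hat L^t(Z)+b(W)-2h_t.$$
If $h_t=0$, then $Z_1=Z$ has the same properties.

Fewer than $B$ entries of $p$ exceed $h_t$. So Lemma 4(i), applied to $L^t$, $p$ and the threshold $h_t$, gives a matching $N$ with $|N\setminus Z_1|\le B$ and
$$L^t(N)\ge L'(Z_1)+a(W).$$
Now $|N\setminus Z|\le2B$. By Lemma 1(i), $N$ extends to a perfect matching $M$ with $d(Z,M)\le4B\le K$. Since $L^t\ge0$, we have $L^t(M)\ge L^t(N)$. ∎

**Theorem 4.** *Let $4\le K\le n$. Algorithm 1 runs in polynomial time and uses $O(Tn^3)$ arithmetic operations. For all $2\le k\le K$ simultaneously, it returns a $K$-feasible schedule of weight*
$$\mathrm{ALG}\ge\Big(1-\frac{21k}{K}\ln\frac{39n}{K}\Big)\mathrm{OPT}_k.$$

*Proof:* Put
$$\Phi=\hat L^1(M^0)+\sum_tA_t,\qquad H=\sum_th_t,\qquad\rho=\Lambda/B.$$
By Lemma 6(i), $H\le\rho\Phi$.

By Lemma 6(iii),
$$w^t(M^t)+\hat L^{t+1}(M^t)\ge\hat L^t(M^{t-1})+A_t-2h_t.$$
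Summing over $t$ gives $\mathrm{ALG}\ge\Phi-2H\ge(1-2\rho)\Phi$.

Let $(O^1,\dots,O^T)$ be an optimal $k$-feasible schedule, and let $O^0=M^0$. By parts (i) and (ii) of Lemma 6,
$$w^t(O^t)+\hat L^{t+1}(O^t)\le\hat L^t(O^t)+A_t\le\hat L^t(O^{t-1})+A_t+2kh_t.$$
Summing over $t$ gives $\mathrm{OPT}_k\le\Phi+2kH\le(1+2k\rho)\Phi$.

We claim that $\mathrm{ALG}\ge(1-2(k+1)\rho)\,\mathrm{OPT}_k$. This is trivial if the factor is not positive. Otherwise it follows from
$$(1-2(k+1)\rho)(1+2k\rho)\le1-2\rho.$$
The stated bound now follows from $2(k+1)\le3k$, $B\ge K/7$ and $\Lambda\le\ln(14en/K)\le\ln(39n/K)$.

The work in each phase is dominated by Step 3. After the input is scaled to integers, only the division by $|S|\le2n$ in Step 5 enlarges the common denominator of the weights and potentials. This happens once per phase. Since also $L^t\le\sum_{j\ge t}w^j$, all numbers have polynomial length. ∎

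For the instances of Theorem 1(ii), the logarithm is bounded by an absolute constant. On these instances the best loss achievable in polynomial time is therefore $\Theta(1/C)$, unless P = NP.

### B. Few Weighted Phases

When few phases are weighted, we can omit Step 5 and avoid the logarithm for all $n$.

**Theorem 5.** *For $K\ge k\ge2$, there is a $(1-6rk/K,\,K)$-approximation for instances with $r$ weighted phases.*

*Proof:* Let $t_1<\dots<t_r$ be the weighted phases, and let $t_0=0$. Put $\tau_i=t_i-t_{i-1}$ and $B_i=\tau_i\lfloor K/2\rfloor$. By applying Lemma 1(i) once per phase, we can install by phase $t_i$ any matching that has at most $B_i$ edges outside $M^{t_{i-1}}$.

Start with $\hat L^{r+1}=0$. For $i=r,\dots,1$, let $L^i=w^{t_i}+\hat L^{i+1}$, and let $p^i$ be a potential of $L^i$. Let $h_i$ be the $B_i$-th largest entry of $p^i$, or zero if $B_i>2n$. Put $a^i=(p^i-h_i)^+$ and $\hat L^i=L^i\ominus a^i$. By (2), $\hat L^i\le2h_i$.

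Let $\Phi=\hat L^1(M^0)+\sum_ia^i(W)$. Going forward with Lemma 4(i), we obtain a $K$-feasible schedule with
$$L^i(M^{t_i})\ge\hat L^i(M^{t_{i-1}})+a^i(W)$$
for all $i$. Its weight is at least $\Phi$. The matchings of a $k$-feasible schedule in phases $t_{i-1}$ and $t_i$ are at distance at most $k\tau_i$. As in the proof of Theorem 4, this gives
$$\mathrm{OPT}_k\le\Phi+2k\sum_i\tau_ih_i.$$

For each $i$ with $h_i>0$, we build one more schedule. Take $B_i$ vertices with the largest entries of $p^i$, and take the edges of the corresponding matching $N^*$ that meet them. These are at most $B_i$ edges, and their $L^i$-weight is at least $B_ih_i$. Install them by phase $t_i$ and keep them until the end. Since $L^i\le\sum_{j\ge i}w^{t_j}$, this schedule has weight at least $B_ih_i$.

Return the best of these at most $r+1$ schedules, and let ALG be its weight. Then $\Phi\le\mathrm{ALG}$ and $\tau_ih_i\le\mathrm{ALG}/\lfloor K/2\rfloor\le3\,\mathrm{ALG}/K$. Hence $\mathrm{OPT}_k\le(1+6rk/K)\mathrm{ALG}$, which implies the claim. ∎

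**Corollary 2.** *Assume P ≠ NP, and fix $K\ge k\ge2$. On instances with two weighted phases, the best loss achievable in polynomial time with budget $K$ lies between $ck/K$ and $12k/K$.*

## V. RELATED WORK

The closest hardness results concern two coupled matchings. Gupta, Talwar and Wieder [8] introduced multistage matching, in which changes are charged in the objective. Bampis et al. [9] showed that its minimization version has no $n^{1-\varepsilon}$-approximation unless P = NP, even for two stages and bipartite graphs. They also showed that a maximization version is APX-hard.

Chimani, Troost and Wiedera [10] proved that maximizing the intersection of two perfect matchings is NP-hard even if both stages have degree two. Fischer et al. [6] proved W[1]-hardness of the recoverable assignment problem with costs in $\{0,1\}$, using selection gadgets and long subdivided paths. NP-hardness of the offline problem follows from such results by prepending phases of weight zero. What Theorems 1 and 2 add is the quantitative relation between the excess budget and the weight that must be given up, including the exact factor $2T-1$.

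In dynamic matching, the number of changes is called recourse. A lower bound of $\Omega(1/\varepsilon)$ is known for $(1-\varepsilon)$-approximate dynamic rounding [11]. It compares the recourse with the number of input updates. In Theorem 1, an integral schedule with few changes and full weight exists, and the obstacle is finding it.

Bhattacharya et al. [12] compare the recourse of an online algorithm with the optimal recourse. They obtain a $(1-\varepsilon)$-approximation for maximum cardinality bipartite matching with polylogarithmic overhead. For linear objectives that vary over time, Feldman et al. [13] obtain the factor $(1-1/e)^2-\varepsilon$ with overhead $O(\varepsilon^{-1}\log(n/\varepsilon))$. These results bound the expected total recourse, against a benchmark that meets a quality target in every step. Theorem 4 needs the weights in advance, but it is near-optimal for arbitrary weights and respects the budget in every phase.

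The backward subtraction of vertex prices in Algorithm 1, followed by a forward construction, is in the style of the local ratio method for scheduling [14]. Cutting alternating paths where they become light, as in Lemma 4, is related to the matching composition technique of Bernstein et al. [15].

## VI. CONCLUSIONS

We have studied how much reconfiguration budget an efficient algorithm needs in order to compete with the best $k$-constrained schedule. Unless P = NP, an approximation scheme for a fixed number $T\ge2$ of phases needs exactly the budget factor $2T-1$. For an unrestricted number of phases, budget $K$ leaves a loss of $\Omega(k/K)$, and a combinatorial algorithm achieves $O((k/K)\log(2n/K))$.

We have not determined whether this logarithm is necessary when both $n/K$ and the number of weighted phases are unbounded. We have also not optimized the constants, and the bounds are not meant as performance predictions for systems of the size simulated in [1].
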